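# Correctly Specified READY Models Need Not Be Invertible in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a scalar location with a log-concave density, the Relative Entropy Adaptive Density (READY) filter of van Os (2023) is invertible at every penalty $\rho>0$ and every autoregressive coefficient $|\phi|<1$. We show that in dimension $K\ge2$ this guarantee holds for no pair $(\rho,\phi)$ with $\phi\neq0$, even under correct specification. For each such pair we construct a smooth, strongly log-concave density for which the filter fails to converge to the true location. In the stationary model, the location is not even a function of the entire observed past. We also determine the size of the instability. For fixed $K\geq 2$, the largest Lyapunov exponent of the update, over correctly specified location models with condition number $\kappa$, is of order $\log\kappa/(1+\rho)$ once $\kappa$ exceeds a fixed power of $\rho+1/\rho$. For fixed $\phi\in(0,1)$, the penalty beyond which all these models are invertible therefore grows like $\log\kappa$.

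## 1 Introduction

Observation-driven models are convenient because their time-varying parameters can be computed from past data. This requires invertibility: the effect of the unknown initial value has to die out (Straumann and Mikosch, 2006; Blasques et al., 2018). The Relative Entropy Adaptive Density (READY) update of van Os (2023) is attractive in this respect. It trades off the fit of the newest observation against $\rho$ times a Kullback-Leibler divergence (KLD) from the predicted density. His Theorem 2 gives invertibility for all $\rho>0$ and all autoregressive coefficients $|\phi|<1$, provided that the log density is concave, the KLD is translation invariant and the parameter is scalar. Since the joint updating of several parameters is a main motivation for the method, it is natural to ask whether the last condition can be removed.

We show that it cannot, and that no restriction on $(\rho,\phi)$ short of $\phi=0$ can take its place. For every $\rho>0$ and $0<|\phi|<1$ we construct a bivariate location family that satisfies all the other conditions and is not invertible. The failure occurs for data generated by the READY model itself, with the static parameters known. No other filter repairs it, because the true location is not determined by the infinite past of the observations.

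We then measure how far a guarantee can go. Let $\kappa$ be the ratio of the largest to the smallest curvature of the log density. In the example, initialization errors grow under updating at an exponential rate of order $\log\kappa/(1+\rho)$, provided that $\kappa$ exceeds a fixed power of $\rho+1/\rho$. We prove that no correctly specified location model does worse, up to a factor that depends only on the dimension. This gives a multivariate invertibility condition for $\phi\in(0,1)$, in which the required penalty is logarithmic in $\kappa$ and cannot be of smaller order.

Two lines of earlier work are relevant. The first concerns the invertibility of observation-driven filters. With a fixed quadratic penalty in place of the KLD, Lange et al. (2026) show that concavity makes the update non-expansive in any dimension and for any data. Donker van Heel et al. (2026) sharpen the rates and relax concavity. Our example separates the two penalties. Sorokin (2011) shows that correctly specified EGARCH and VGARCH models can be non-invertible, and that the sign of a local Lyapunov exponent decides the matter. Our Propositions 1 and 2 adapt this dichotomy to multivariate READY models. Proposition 2 also rules out invertibility in the measurability sense of Tong (1990), a question that Sorokin leaves open for his models.

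The second line concerns optimization with non-quadratic penalties. A mirror-descent step can expand distances (Asi et al., 2021). Vansover-Hager et al. (2026) obtain exponential amplification over many steps in three dimensions, already at bounded condition number. They design the objective and the regularizer separately and follow a chosen deterministic trajectory. In our setting one density determines the objective, the penalty and the law of the data, and expansion must occur along typical sample paths. We know of no earlier example of this kind, nor of an upper bound of order $\log\kappa/(1+\rho)$.

Section 2 introduces the model and the example, and Section 3 states the results. Section 4 discusses estimation and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The READY update for a vector of locations

We consider the location family $p(y|\theta)=p(y-\theta)$ with $y,\theta\in\mathbb R^K$. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

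**Assumption 1 (Strongly concave and smooth log density)** *The density is $p=\exp(-V)$, where $V$ is twice continuously differentiable and $\alpha I\preceq\nabla^2V(x)\preceq\kappa\alpha I$ for some $\alpha>0$ and all $x\in\mathbb R^K$.*

We write $\mathcal P_K(\kappa)$ for this class and $Z$ for a random vector with density $p$. The KLD penalty is
$$\mathcal D\big(p(\cdot|\theta_{t|t-1})\,\|\,p(\cdot|\theta)\big)=W(\theta_{t|t-1}-\theta),\qquad W(v):=\mathbb E[V(Z+v)-V(Z)].$$
It is translation invariant, and its Hessian $\mathbb E\nabla^2V(Z+v)$ obeys the bounds in Assumption 1. Hence Assumptions 1–5 and 7 of van Os (2023) hold, apart from the requirement that $\theta$ be scalar.

The READY update maximizes $\log p(y_t|\theta)-\rho W(\theta_{t|t-1}-\theta)$. It can be written as
$$\theta_{t|t}=y_t-r(y_t-\theta_{t|t-1}),\qquad r(z):=z+v(z),\qquad v(z):=\operatorname*{argmin}_{v}\{V(z+v)+\rho W(v)\}.\tag{1}$$
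The map $r$ sends the residual before updating to the residual after updating. The first-order condition (FOC) is
$$\nabla V(r(z))+\rho\nabla W(v(z))=0.\tag{2}$$

**Lemma 1 (Jacobian of the update)** *Let $p\in\mathcal P_K(\kappa)$ and $\rho>0$. Then $r$ is a $C^1$ diffeomorphism, $V(r(z))\le V(z)$, and $v(Z)$ has a bounded density. The Jacobian of $r$ is*
$$J(z)=I-(A+\rho B)^{-1}A,\qquad A:=\nabla^2V(r(z)),\quad B:=\nabla^2W(v(z)).\tag{3}$$
*It satisfies $0<\det J<1$, $\|J\|\le\sqrt\kappa$ and $\|J^{-1}\|\le1+\kappa/\rho$.*

If $A$ and $B$ commute, then $J$ is symmetric and $\|J\|<1$. This covers $K=1$, independent coordinates and spherical densities, so a counterexample must be of another kind.

### 2.2 Prediction step and correct specification

We use the prediction step $\theta_{t+1|t}=\omega+\phi\theta_{t|t}$ with $\omega\in\mathbb R^K$ and a scalar $|\phi|<1$. This step is a contraction in every norm, so any instability comes from the update.

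The model is *correctly specified* if the true location follows the same recursion:
$$y_t=\theta_t+Z_t,\qquad\theta_{t+1}=\omega+\phi\,(\theta_t-v(Z_t)),\qquad Z_t\overset{\text{i.i.d.}}{\sim}p.\tag{4}$$
This system has the stationary, ergodic and square-integrable solution $\theta_t=\omega/(1-\phi)-\sum_{j\ge1}\phi^jv(Z_{t-j})$. The filtering error $e_t:=\theta_t-\theta_{t|t-1}$ is a Markov chain:
$$e_{t+1}=\phi\,[\,r(Z_t+e_t)-r(Z_t)\,].\tag{5}$$

**Definition 1 (Invertibility and hidden location)** *Model (4) is* invertible *if, for all fixed starting values $\theta_1$ and $\theta_{1|0}$, the error $e_t$ tends to zero exponentially fast with probability one.*

*Its location is* hidden *if there is an $\eta>0$ such that, for the stationary solution,*
$$\mathbb E\|\theta_t-\hat\theta_t\|^2\ge\eta\qquad\text{and}\qquad\mathbb E\,\mathcal D\big(p(\cdot|\theta_t)\,\|\,\hat p_t\big)\ge\eta\tag{6}$$
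*for every point forecast $\hat\theta_t$ and density forecast $\hat p_t$ that are measurable functions of $(y_{t-1},y_{t-2},\ldots)$.*

The true path is itself a filtered path. Invertibility is therefore equivalent to the conclusion of Theorem 2 of van Os (2023), that any two filtered paths merge, for data generated by (4) from any fixed starting value.

### 2.3 A bivariate example

Let $\chi$ be the $C^\infty$ convex function that vanishes on $(-\infty,0]$ and has $\chi''(x)=\exp(-1/x)$ for $x>0$. Put $\mathbf s=(1,1)'$ and $\mathbf d=(1,-1)'$. For $x\in\mathbb R^2$, call $s=\mathbf s'x$ its sum and $d=\mathbf d'x$ its difference.

**Example 1 (Two walls and a ripple)** *Let $\delta=c_0/(1+\rho)$, where $c_0\le1/100$ is a small positive absolute constant, and let $N$ be large. Take $p\propto\exp(-\tilde V)$ with*
$$\tilde V(x)=f(s)+g(x_1)+g(x_2)+R(x),\tag{7}$$
*where*
$$f(s)=\frac{s^2}2+\chi\Big(\frac{1-s}\delta\Big),\qquad g(u)=\chi\Big(2-\frac u\delta\Big)+\chi(-Nu),\qquad R(x)=\frac{d^2}{2N^3}+\frac{\cos(Nd+N^2s)}{2N^5}.$$

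The two walls $g$ confine nearly all mass to the positive quadrant. Away from them, the log density depends on the difference only through the tiny ripple $R$.

When an observation has an unusually small sum, the update moves both walls away from the predicted mass. The likelihood and the penalty are then both almost flat in direction $\mathbf d$, and the ripple decides where the update lands. A small error in the sum becomes an error about $N$ times larger in the difference. A later observation near a wall converts part of this back into an error in the sum, and the cycle repeats.

## 3 Theory

### 3.1 Connection with random matrix products

At $e_t=0$, the derivative of (5) is $\phi J_t$, where the matrices $J_t:=J(Z_t)$ are i.i.d. Their top Lyapunov exponent (Furstenberg and Kesten, 1960) is
$$\lambda(p,\rho):=\lim_{k\to\infty}\frac1k\,\mathbb E\log\|J_k\cdots J_1\|.$$
The next two results pass from this linearization to the global behavior of the filter.

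**Proposition 1 (Contraction on average)** *Let $p\in\mathcal P_K(\kappa)$, $\rho>0$ and $0<\phi<1$. If $\log\phi+\lambda(p,\rho)<0$, then model (4) is invertible.*

**Proposition 2 (Expansion on average)** *Let $p\in\mathcal P_K(\kappa)$, $\rho>0$ and $0<|\phi|<1$. Suppose that for some $k\geq1$,*
$$\inf_{\|w\|=1}\mathbb E\log\|\phi^kJ_k\cdots J_1w\|>0.\tag{8}$$
*Then $\Pr(e_t\to0)=0$ for every $e_1\ne0$, and the location is hidden.*

### 3.2 Instability

To treat all penalties at once, put $m:=\rho+1/\rho\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In Lemma 2 and in Appendices A and B.4, we use two conventions:

- $X=O(Y)$ means $\|X\|\le m^CY$, and $X\gtrsim Y$ means $X\ge m^{-C}Y$.
- "Large $N$" means $N\ge m^C$.

In particular, $\rho$, $1/\rho$ and $1/\delta$ are all $O(1)$.

**Lemma 2 (Three types of observation)** *Let $c_0$ be a sufficiently small absolute constant. For all $\rho>0$ and all large $N$, the density of Example 1 lies in $\mathcal P_2(N^6)$. There are disjoint sets $\mathcal T_0,\mathcal T_1,\mathcal T_2$ whose probabilities under $p$ satisfy $q_0\ge\max\{1/2,1-C\delta\}$ and $q_1,q_2\ge c\delta$, and the following hold.*

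*(a) On $\mathcal T_0$, $J=I+O(1/N)$.*

*(b) On $\mathcal T_1$, $J=N\xi\,\mathbf d\mathbf s'+O(1)$ for a scalar $\xi(z)=O(1)$, and*
$$\Pr\big(|\xi|\le N^{-1/7}\mid\mathcal T_1\big)=O(N^{-1/7}).$$

*(c) On $\mathcal T_2$, $J=O(1)$, and uniformly over unit vectors $a$,*
$$\Pr\big(\min\{|a'J\mathbf d|,\,|\mathbf s'Ja|\}\le N^{-1/7}\mid\mathcal T_2\big)=O(N^{-1/7}).$$

*(d) $\mathbb E\log\det J(Z)\ge-C\delta\log m$.*

Most observations leave errors almost unchanged. Those of type 1 stretch them, and those of type 2 randomize their direction. Part (d) ensures that the remaining observations cannot undo the gain.

**Theorem 1 (Lower bound)** *There are absolute constants $c_1,C_1>0$ with the following property. Let $K\ge2$, $\rho>0$ and $\kappa\ge(\rho+1/\rho)^{C_1}$. Then there is a $C^\infty$ density $p\in\mathcal P_K(\kappa)$ with*
$$\lambda(p,\rho)\ge c_1\frac{\log\kappa}{1+\rho}.\tag{9}$$
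*For this density, every $\omega$, and every $\phi$ with $\kappa^{-c_1/(1+\rho)}<|\phi|<1$, the correctly specified model (4) is not invertible and its location is hidden.*

Taking $\kappa$ large gives the result announced in the introduction.

**Corollary 1 (No safe parameter values)** *For every $K\ge2$, $\rho>0$ and $0<|\phi|<1$, there is a $C^\infty$ density satisfying Assumption 1, for some finite $\kappa$, such that model (4) is not invertible and its location is hidden.*

Van Os (2023, Section 4) remarks that invertibility can generally be secured by an autoregressive parameter close to zero. For a given density in our class this is true, since $|\phi|<\kappa^{-1/2}$ suffices by Lemma 1. Corollary 1 shows that no nonzero value serves all strongly log-concave densities.

### 3.3 Stability

The growth rate in Theorem 1 has the largest possible order.

**Theorem 2 (Upper bound)** *For all $K\ge1$, $\kappa\ge1$, $\rho>0$ and $p\in\mathcal P_K(\kappa)$,*
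$$\lambda(p,\rho)\le161K^3\,\frac{1+\log\kappa}{1+\rho}.\tag{10}$$
*Consequently, the correctly specified model (4) is invertible whenever $0<\phi<1$ and*
$$(1+\rho)\log(1/\phi)>161K^3(1+\log\kappa).$$

The proof uses the fact that the penalty averages the curvature of the log density over the same distribution that generates the data. Outside an event with probability of order $K^3/\rho$, the update is therefore close to the identity on average, in one fixed norm. On that event it stretches errors by a factor of at most $\kappa$.

A contraction argument that is uniform over the data cannot give this result. By Lemma 2(b) and (c), the example has two Jacobians whose product has a trace of absolute value at least $2N^{1/2}$. The Lipschitz constant of its update is thus at least $N^{1/4}$ in every norm, which is a power of $\kappa$.

To combine the two theorems, let $\rho^*(K,\kappa,\phi)$ be the supremum of the penalties for which some $p\in\mathcal P_K(\kappa)$ makes model (4) non-invertible. Set it to zero if there are none.

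**Corollary 2 (Critical penalty)** *Fix $K\ge2$ and $0<\phi<1$. For all sufficiently large $\kappa$,*
$$\frac{c_1}2\,\frac{\log\kappa}{\log(1/\phi)}\;\le\;1+\rho^*(K,\kappa,\phi)\;\le\;161K^3\,\frac{1+\log\kappa}{\log(1/\phi)}.$$

By contrast, $\rho^*(1,\kappa,\phi)=0$ for all $\kappa$.

## 4 Estimation

The usual consistency argument for maximum likelihood under correct specification relies on the filter recovering the true conditional density at the true static parameters. In the setting of Theorem 1 this step fails. By (6), the expected log-likelihood contribution of any filter on stationary data is at most $\mathbb E\log p(Z)-\eta$. This holds at every date, for all fixed static parameters and initial values.

We do not claim that the maximum likelihood estimator is inconsistent. We also give no quantitative lower bound on $\eta$, which depends on $p$, $\rho$ and $\phi$.

## 5 Conclusion

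Concavity and translation invariance guarantee invertibility of the READY filter in one dimension. In two or more dimensions they do not, at any penalty and any nonzero scalar autoregressive coefficient, even if the model is true. For correctly specified location models of fixed dimension and sufficiently large condition number, the worst-case growth rate of errors is of order $\log\kappa/(1+\rho)$. The example is built for this purpose, and we do not claim that commonly used densities behave like it. The numerical constants and the factor $K^3$ have not been optimized.

# Appendix

## A Example

This appendix proves Lemma 2. We use that $\chi''$ is nondecreasing and at most one, that $\chi'''$ is bounded, that $\chi(x)\ge cx^2$ for $x\ge1$, and that $\chi'\le\chi''\le\chi'''$ on $(0,1)$.

The explicit constants $c,C$ in A.1–A.3 do not depend on $c_0$. The constants in $O(\cdot)$, in $\gtrsim$ and in the threshold for large $N$ may do so. We write $S=Z_1+Z_2$. For a given $z$, we write $s,d$ for its sum and difference, $v=v(z)$, $r=z+v$ and $\sigma=v_1+v_2$.

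### A.1 The density and the three sets

With $\psi(x)=N(\mathbf d+N\mathbf s)'x$,
$$\nabla^2R=N^{-3}\Big[\mathbf d\mathbf d'-\tfrac12\cos\psi\,(\mathbf d+N\mathbf s)(\mathbf d+N\mathbf s)'\Big],\qquad|\partial_iR(x)|\le N^{-3}(1+|\mathbf d'x|).\tag{A.1}$$
We have $(\mathbf d+N\mathbf s)(\mathbf d+N\mathbf s)'\preceq\frac32\mathbf d\mathbf d'+3N^2\mathbf s\mathbf s'$ and $f''\ge1$. For $N\ge2$ this gives
$$\tfrac14H\preceq\nabla^2V\preceq\tfrac74H,\qquad H(x):=N^{-3}\mathbf d\mathbf d'+f''(\mathbf s'x)\,\mathbf s\mathbf s'+\operatorname{diag}\big(g''(x_1),g''(x_2)\big).\tag{A.2}$$
For large $N$, $2N^{-3}I\preceq H\preceq2N^2I$. Hence $p\in\mathcal P_2(N^6)$.

Since $|x_1|+|x_2|=\mathbf s'x+2(x_1)_-+2(x_2)_-$, we have
$$\tfrac12(\mathbf s'x)^2+\tfrac12\chi(-x_1)+\tfrac12\chi(-x_2)\ge c\|x\|^2-C.$$
Thus $\tilde V\ge c\|x\|^2-C$. Also $\tilde V\le9$ on $[1,2]^2$. The normalizing constant therefore lies between $c$ and $C$, and $\mathbb E\tilde V(Z)\le C\int\exp(-\tilde V/2)\le C$. For large $N$ it follows that
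$$p(x)\le C\exp\Big\{-c\|x\|^2-\chi\Big(\frac{1-\mathbf s'x}\delta\Big)-\tfrac12\chi(-Nx_1)-\tfrac12\chi(-Nx_2)\Big\},\tag{A.3}$$
$$p(x)\ge c\quad\text{if }x\in[-2/N,3]^2\text{ and }\mathbf s'x\ge1-10\delta.\tag{A.4}$$
In particular, $\mathbb E\|Z\|\le C$ and
$$\mathbb E\big[1+\|Z\|\,;\ \min(Z_1,Z_2)\le-\delta/2\big]\le C\exp\{-\tfrac12\chi(N\delta/2)\}\le N^{-10}.\tag{A.5}$$

Define the disjoint sets
$$\begin{aligned}\mathcal T_0&=\{z:\ z_1,z_2>3\delta,\ s>1,\ \|z\|\le1/\delta\},\\ \mathcal T_1&=\{z:\ 1-10\delta<s<1-9\delta,\ |d|<c_0\},\\ \mathcal T_2&=(0,\delta)\times(1,2).\end{aligned}$$
By (A.3), $q_0\ge1-C\delta$, which exceeds $1/2$ for small $c_0$. By (A.4), $q_1\ge cc_0\delta$ and $q_2\ge c\delta$.

### A.2 Parts (a) and (c)

Let $z\in\mathcal T_0\cup\mathcal T_2$. Comparing the minimum in (1) with the value at zero gives $\tilde V(r)+\rho W(v)\le\tilde V(z)=O(1)$. Hence $v=O(1)$ and $W(v)=O(1)$, so
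$$\mathbb E\chi(-N(Z_i+v_i))\le W(v)+\mathbb E\tilde V(Z)+1=O(1).$$
If $v_i\le-N^{-1/2}$, then by (A.4) the left side is at least
$$\Pr\big(0<Z_i<\tfrac12N^{-1/2}\big)\,\chi\big(\tfrac12N^{1/2}\big)\ge cN^{1/2}.$$
This is impossible for large $N$. Thus $v_i>-N^{-1/2}$ for $i=1,2$.

Let $\Xi_i(u)=\mathbb E[g'(Z_i+u)-g'(Z_i)]$, which is nondecreasing and vanishes at zero. Using $\mathbb E\nabla V(Z)=0$ and (A.1), coordinate $i$ of the FOC reads
$$f'(s+\sigma)+\rho\,\mathbb E[f'(S+\sigma)-f'(S)]+g'(r_i)+\rho\,\Xi_i(v_i)=O(N^{-3}).$$
Here $s>1$, $\sigma>-2N^{-1/2}$, $f'(1)=1$ and $0\le f''=O(1)$. The first two terms therefore sum to at least $1-O(N^{-1/2})$, and
$$g'(r_i)+\rho\,\Xi_i(v_i)\le-\tfrac12.\tag{A.6}$$

If $z_i>3\delta$, then $r_i>2\delta$, so $g'(r_i)=g''(r_i)=0$. Then (A.6) forces $v_i<0$, and (A.4) gives
$$\mathbb Eg''(Z_i+v_i)\ge N^2\chi''(1)\Pr(Z_i\le-1/N)\ge cN.\tag{A.7}$$

*Part (a).* On $\mathcal T_0$ this applies to both coordinates. Thus $A=O(1)$ and $B\succeq cNI$, and (3) gives $J=I+O(1/N)$.

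*Part (c).* On $\mathcal T_2$ it applies to the second coordinate. Thus $-N^{-1/2}<v_2<0$ and $B_{22}\ge cN$.

We next locate $r_1$. If $r_1\ge2\delta$, then $g'(r_1)=0$ and $v_1>0$, contradicting (A.6). So $r_1<2\delta$, and hence $\sigma<1$. Put $x=2-r_1/\delta$. Since $f'(u)\le u$ and $g'\le0$, the first coordinate of (2) yields
$$\frac{\chi'(x)}\delta\le-g'(r_1)\le s+\sigma+\rho(\mathbb ES+\sigma)+O(N^{-3})\le C(1+\rho)=\frac{Cc_0}\delta.$$
For small $c_0$ this implies $x<1/2$. Therefore $r_1>3\delta/2$, $\delta/2<v_1<2\delta$ and $s+\sigma>1$. As $v_1>0$, (A.6) now gives $\chi'(x)\ge\delta/2$. So $r_1$ lies in the fixed interval
$$\mathcal K=\{\delta(2-x):\ x<1/2,\ \chi'(x)\ge\delta/2\}.$$
On this interval $-g'''=\delta^{-3}\chi'''(x)\ge\delta^{-3}\chi'(x)\ge1$.

Let $\beta(u)=\mathbb E[f''(S+u)+g''(Z_1+u)]$. By (A.5), $1\le\beta(u)=O(1)$ for $u>\delta/2$. Using $\nabla^2R=O(1/N)$ and $f'''=O(1)$,
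$$A=\begin{pmatrix}1+g''(r_1)&1\\1&1\end{pmatrix}+O(1/N),\qquad B_{11}=\beta(v_1)+O(N^{-1/2}),\qquad B_{12}=O(1).$$
Set $D=1+g''(r_1)+\rho\beta(v_1)$, so that $1+\rho\le D=O(1)$. Because $B_{22}\ge cN$, we have $(A+\rho B)^{-1}=\operatorname{diag}(1/D,0)+O(N^{-1/2})$. Hence
$$J=\begin{pmatrix}\rho\beta(v_1)/D&-1/D\\0&1\end{pmatrix}+O(N^{-1/2}).\tag{A.8}$$
In particular $J=O(1)$. Up to errors $O(N^{-1/2})$,
$$J\mathbf d=(\mu_1,-1)',\qquad\mathbf s'J=\frac{D-1}D(\mu_2,1),\qquad\mu_1:=\frac{1+\rho\beta(v_1)}D,\quad\mu_2:=\frac{\rho\beta(v_1)}{D-1}.$$
Here $(D-1)/D\gtrsim1$ and $\mu_1,\mu_2\in(0,1)$. For fixed $v_1$, both $\partial\mu_j/\partial r_1\gtrsim1$ throughout $\mathcal K$.

By (A.8), $-\partial v_1/\partial z_2=-J_{12}\gtrsim1$. Since $z_1=r_1-v_1$, the map $z\mapsto(r_1,v_1)$ is injective on the rectangle $\mathcal T_2$, with Jacobian determinant $J_{12}$. Given $\mathcal T_2$, the pair $(r_1,v_1)$ therefore has density $O(1)$. Integrating first over $r_1$ shows that each $\mu_j$ falls in any given interval of length $\zeta$ with conditional probability $O(\zeta)$.

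Now let $a$ be a unit vector. If $|a_1|\le1/2$, then $|a_1\mu_j\pm a_2|\ge1/3$. Otherwise, the condition $|a_1\mu_j\pm a_2|=O(N^{-1/7})$ confines $\mu_j$ to an interval of length $O(N^{-1/7})$. This proves (c).

### A.3 Part (b)

Let $z\in\mathcal T_1$. Write the objective in (1) as a function $\Psi$ of $\sigma=v_1+v_2$ and $\tau=v_1-v_2$, and consider the box
$$8\delta\le\sigma\le2,\qquad|\tau|\le2\delta.$$
On this box $v_i\ge3\delta$. Thus $g$ vanishes near $z_i+v_i$, and (A.5) gives $\mathbb E|g'(Z_i+v_i)|+\mathbb Eg''(Z_i+v_i)=O(N^{-8})$. Apart from the cosine, $\tilde V$ is symmetric in its two arguments, so $\mathbb E[Z_1-Z_2]=O(N^{-5})$. It follows that
$$\begin{aligned}\partial_\sigma\Psi&=f'(s+\sigma)+\rho\,\mathbb Ef'(S+\sigma)+O(N^{-3}),\\ \partial_\tau\Psi&=N^{-3}\,[\,d+(1+\rho)\tau+O(1/N)\,].\end{aligned}$$

We check the signs on the four sides of the box.

- At $\tau=\pm2\delta$ we have $(1+\rho)\tau=\pm2c_0$ and $|d|<c_0$. So $\partial_\tau\Psi$ has the sign of $\tau$.
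- At $\sigma=8\delta$ we have $s+\sigma<1-\delta$. So $\partial_\sigma\Psi\le(1+\rho)(C-\chi'(1)/c_0)$, which is negative for small $c_0$.
- At $\sigma=2$ we have $f'(s+2)\ge2$, and $\mathbb Ef'(S+2)\ge0$ by (A.5). So $\partial_\sigma\Psi>0$.

The minimizer over the box is therefore interior, and by convexity it is $v(z)$.

Integration by parts in $x_1$, together with $\mathbb E(\partial_1V)^2=\mathbb E\,\partial_1^2V\le4N^2$, gives
$$|\mathbb E\cos\psi(Z+v)|\le\frac{\mathbb E|\partial_1V(Z)|}{N+N^2}\le\frac2N.$$
Formula (3) holds in any linear coordinates, and we evaluate it in the coordinates $(d,s)$. With $\gamma=\cos\psi(r)$, equation (A.1) gives
$$\begin{aligned}A_{dd}&=N^{-3}(1-\gamma/2),&A_{ds}&=-N^{-2}\gamma/2,&A_{ss}&=f''(s+\sigma)+O(1/N),\\ B_{dd}&=N^{-3}(1+O(1/N)),&B_{ds}&=O(N^{-3}),&B_{ss}&=\mathbb Ef''(S+\sigma)+O(1/N).\end{aligned}$$
Let $Q=A+\rho B$ in these coordinates. Each of $N^3\det Q$, $N^3\det B$ and $B_{ss}$ is both $O(1)$ and $\gtrsim1$. By the formula for a $2\times2$ inverse, all entries of $J=I-Q^{-1}A$ are $O(1)$, except for
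$$J_{ds}=-\frac{\rho\,(B_{ss}A_{ds}-B_{ds}A_{ss})}{\det Q}=2N\xi+O(1),\qquad\xi:=\frac{\rho B_{ss}}{4N^3\det Q}\,\gamma.$$
In the original coordinates this says $J=N\xi\,\mathbf d\mathbf s'+O(1)$, with $\xi=O(1)$ and $|\xi|\gtrsim|\gamma|$.

Finally, $\det J=\rho^2\det B/\det Q\gtrsim1$. Given $\mathcal T_1$, the vector $r(Z)$ thus has density $O(1)$, and it lies in $[0,3]^2$. The part of this square on which $|\cos\psi|\le\zeta$ has area at most $C\zeta$. This proves (b).

### A.4 Part (d)

From here on $c_0$ is fixed and is absorbed in $c$ and $C$. Let
$$u(z)=\min\{\Pr(Z_1\le z_1),\ \Pr(Z_2\le z_2),\ \Pr(S\le s)\}.$$
Both $f''$ and $g''$ are nonnegative and nonincreasing. Hence $\mathbb EH(Z+v)\succeq u(z)H(z+v)$ for all $z$ and $v$. By (A.2), $A\preceq7B/u(z)$, so
$$-\log\det J=\log\det\big(I+(\rho B)^{-1}A\big)\le2\log\Big(1+\frac7{\rho\,u(z)}\Big).$$
The variable $u(Z)$ is the minimum of three uniform variables. Therefore
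$$-\mathbb E\log\det J\le6\int_0^1\log\Big(1+\frac7{\rho u}\Big)\mathrm du=6\log\Big(1+\frac7\rho\Big)+\frac{42}\rho\log\Big(1+\frac\rho7\Big)\le C\delta\log m.\qquad\blacksquare$$

## B Proofs

### B.1 Lemma 1

Since $W\ge0=W(0)$, comparison with $v=0$ in (1) gives $V(r(z))\le V(z)$. The implicit function theorem applied to (2) gives (3). The maps $\nabla V$ and $\nabla W$ are bijections of $\mathbb R^K$. By (2), each of $r$ and $v$ therefore determines the other, and hence determines $z=r-v$. So $z\mapsto r(z)$ and $z\mapsto v(z)$ are both bijections.

The matrix $B^{1/2}JB^{-1/2}=(I+\rho^{-1}B^{-1/2}AB^{-1/2})^{-1}$ is symmetric, with eigenvalues in $(0,\rho\kappa/(1+\rho\kappa)]$. This gives $0<\det J<1$ and $\|J\|\le\sqrt\kappa$. It also gives $|\det(J-I)|\ge(1+\rho\kappa)^{-K}$, so $v(Z)$ has a bounded density. The last bound follows from $J^{-1}=I+(\rho B)^{-1}A$. $\blacksquare$

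### B.2 Proposition 1

*Small errors.* Choose $k$ with $\mathbb E\log\|\phi^kJ_k\cdots J_1\|<0$. Then choose $\nu>0$ with $\mathbb E\|\phi^kJ_k\cdots J_1\|^\nu<1$. The map $e_1\mapsto e_{k+1}$ is uniformly Lipschitz and has derivative $\phi^kJ_k\cdots J_1$ at zero. By dominated convergence, there are $\varepsilon>0$ and $a\in(0,1)$ with
$$\mathbb E\big[\|e_{k+1}\|^\nu\mid e_1\big]\le a\|e_1\|^\nu\qquad\text{if }\|e_1\|\le\varepsilon.$$
So $a^{-j}\|e_{jk+1}\|^\nu$, stopped when $\|e_{jk+1}\|$ first exceeds $\varepsilon$, is a nonnegative supermartingale. If $\|e_1\|\le\varepsilon':=2^{-1/\nu}\varepsilon$, then with probability at least $1/2$ it is never stopped. It is also almost surely bounded. From such a start, the shift-invariant event
$$\mathcal C=\Big\{\sup_ta^{-t/(k\nu)}\|e_t\|<\infty\Big\}$$
thus has probability at least $1/2$.

*Bounded errors.* Let $x^*$ minimize $V$, so that $r(x^*)=x^*$. If $Z_t=x^*$, then $x^*+e_{t+1}=\phi\,r(x^*+e_t)+(1-\phi)x^*$. Convexity and Lemma 1 give
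$$V(x^*+e_{t+1})-V(x^*)\le\phi\,[V(x^*+e_t)-V(x^*)].$$
A fixed number of such steps takes any given bounded set into the ball of radius $\varepsilon'/2$. Since $r$ is Lipschitz, noise values close enough to $x^*$ take it into the ball of radius $\varepsilon'$. Hence $\Pr(\mathcal C\mid e_1)$ is bounded away from zero on bounded sets.

*Recurrence.* Put $x_t=Z_t+e_t$. By (5), convexity and Lemma 1,
$$V(x_{t+1})\le\phi V(x_t)+(1-\phi)\,V\Big(\frac{Z_{t+1}-\phi\,r(Z_t)}{1-\phi}\Big).$$
The last term has a finite mean that does not depend on $t$. So $\sup_t\mathbb E\|e_t\|^2<\infty$, and Fatou's lemma gives $\liminf_t\|e_t\|<\infty$ almost surely. By the Markov property, the conditional probability of $\mathcal C$ given $e_1,\ldots,e_t$ almost surely does not tend to zero. Lévy's zero-one law gives $\Pr(\mathcal C)=1$. $\blacksquare$

### B.3 Proposition 2

*The error is rarely small for long.* We use a negative power of the distance as a drift function, a device familiar from stochastic flows (Baxendale and Stroock, 1988). The logarithm in (8) is uniformly bounded. Hence, for some $\nu\in(0,1)$,
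$$\sup_{\|w\|=1}\mathbb E\|\phi^kJ_k\cdots J_1w\|^{-\nu}<1.$$
Since $r^{-1}$ is Lipschitz, the ratio $\|e_{k+1}\|/\|e_1\|$ is bounded away from zero. Put $G(e)=1+\|e\|^{-\nu}$. By differentiability at zero and dominated convergence, there are $\varepsilon>0$ and $0<a<1<b$ with
$$\mathbb E[G(e_{k+1})\mid e_1]\le\begin{cases}a\,G(e_1),&0<\|e_1\|\le\varepsilon,\\ b\,G(e_1),&\|e_1\|>\varepsilon.\end{cases}$$
Let $L_j=\#\{0\le i<j:\|e_{ik+1}\|>\varepsilon\}$. Then $G(e_{jk+1})\,a^{-j}(a/b)^{L_j}$ is a supermartingale. Choose $\gamma>0$ with $a_1:=a(b/a)^\gamma<1$. As $G\ge1$, Markov's inequality gives
$$\Pr(L_j\le\gamma j)\le a_1^{\,j}\,\mathbb EG(e_1)\tag{B.1}$$
whenever $e_1$ is independent of $Z_1,Z_2,\ldots$. For fixed $e_1\ne0$, the Borel-Cantelli lemma shows that almost surely $\|e_t\|>\varepsilon$ infinitely often. This is the first claim.

*Point forecasts.* Consider the stationary solution. Put $\bar\theta_t=\mathbb E[\theta_t\mid y_1,\ldots,y_{t-1}]$ and $\mathrm{mse}_t=\mathbb E\|\theta_t-\bar\theta_t\|^2$. By stationarity and martingale convergence, $\mathrm{mse}_t$ tends to the smallest mean squared error attainable from the infinite past. Suppose that this limit is zero.

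Let $n=jk$, and let $I_n$ be the mutual information between $\theta_1$ and $Y=(y_1,\ldots,y_n)$. It is at most the expected KLD from the conditional law of $Y$ given $\theta_1$ to any fixed law. Taking the law with density $\prod_tp(y_t-\bar\theta_t)$ gives
$$I_n\le\sum_{t=1}^n\mathbb EW(\theta_t-\bar\theta_t)\le\frac{\kappa\alpha}2\sum_{t=1}^n\mathrm{mse}_t=o(n).\tag{B.2}$$

Now start the filter at a random value, and consider two laws for $(\theta_1,Y,\theta_{1|0})$.

- Under $\mathbb P$, the start $\theta_{1|0}$ has the law of $\theta_1$ and is independent of $(\theta_1,Y)$.
- Under $\mathbb Q$, it is drawn from the conditional law of $\theta_1$ given $Y$, conditionally independently of $\theta_1$.

Then $\mathcal D(\mathbb Q\|\mathbb P)=I_n$. Let $E_j=\{L_j\le\gamma j\}$.

Under $\mathbb Q$, the vectors $\theta_t$ and $\theta_{t|t-1}$ are conditionally i.i.d. given $Y$ for $t\le n$. So $\mathbb E_{\mathbb Q}\|e_t\|^2\le2\,\mathrm{mse}_t$. Hence $\mathbb E_{\mathbb Q}L_j=o(j)$ and $\mathbb Q(E_j)\to1$.

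By Lemma 1 and (4), $\theta_1$ has a bounded density. Under $\mathbb P$ the same is true of $e_1$, so $\mathbb E_{\mathbb P}G(e_1)<\infty$. By (B.1), $\mathbb P(E_j)$ is exponentially small in $j$.

The data-processing inequality gives $I_n\ge\mathbb Q(E_j)\log(1/\mathbb P(E_j))-\log2$. The right side grows at least linearly in $j$, contradicting (B.2). This proves the first inequality in (6).

*Density forecasts.* The expected KLD in (6) is minimized by the conditional density of $y_t$ given the infinite past. If the minimum were zero, this density would equal $p(\cdot-\theta_t)$ almost surely. Its mean would then reveal $\theta_t$, which we have just excluded. $\blacksquare$

### B.4 Theorem 1

First let $K=2$, and take Example 1 with $N=\kappa^{1/6}$. This $N$ is large in the sense of Section 3.2 if $C_1$ is large. We look for large, well-spread factors in the matrix product and allow arbitrary factors between them. The idea is borrowed from the study of random walks on hyperbolic spaces (Gouëzel, 2022), but no result from that theory is needed.

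*Good blocks.* Divide time into blocks of length $\ell=\lceil1/\delta\rceil$. Call a block good if exactly three of its $Z_t$ lie outside $\mathcal T_0$, and these lie in $\mathcal T_2$, $\mathcal T_1$, $\mathcal T_2$ in that order. By Lemma 2, this has probability
$$q=\binom\ell3q_1q_2^2\,q_0^{\ell-3}\ge c.$$
Any product of at most $\ell$ matrices of type 0 is $I+O(1/N)$. Let $J^-$ and $J^+$ be the earlier and later matrices of type 2. The product over a good block is then
$$M=N\xi\,(J^+\mathbf d)(\mathbf s'J^-)+O(1).$$
Fix unit vectors $a$ and $w$. By Lemma 2(b) and (c), each of $|\xi|$, $|a'J^+\mathbf d|$ and $|\mathbf s'J^-w|$ exceeds $N^{-1/7}$, except with conditional probability $O(N^{-1/7})$. When all three do, $|a'Mw|\ge N^{4/7}-O(1)$. Uniformly in $a$ and $w$, we obtain
$$\Pr\big(|a'Mw|\le N^{1/2}\mid\text{good}\big)\le\epsilon,\qquad\epsilon=O(N^{-1/7}),\quad\epsilon\le\tfrac12.\tag{B.3}$$

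*Joining blocks.* Take $j$ blocks and condition on which of them are good. The blocks remain independent. Their product splits into an initial run of bad blocks, followed by groups $XM$. Here $M$ is a good block, and $X$ is the product of the $i\ge0$ bad blocks directly after it.

Let $w$ be the unit direction that enters such a group, and let $a$ be a top right singular vector of $X$. The pair $(X,w)$ is independent of $M$, and
$$\|XMw\|\ge\|X\|\,|a'Mw|\ge(\det X)^{1/2}\,|a'Mw|.$$
Lemma 1 gives $\|J^{-1}\|\le N^7$, so we also always have $\|XMw\|\ge N^{-7\ell(i+1)}$. Use the second bound on the event in (B.3) and the first bound off it. Since $\log\det X\le0$, the conditional expectations satisfy
$$\mathbb E\log\|XMw\|\ge\tfrac14\log N+\tfrac12\mathbb E\log\det X-7\epsilon\,\ell(i+1)\log N.$$

Now sum over the groups and remove the conditioning. The expected number of groups is $jq$. The initial run has at most $1/q$ blocks on average. Adding the log determinants of the remaining matrices only lowers the bound. With $k=j\ell$, every unit vector $w$ thus satisfies
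$$\frac1k\,\mathbb E\log\|J_k\cdots J_1w\|\ge\Big(\frac q{4\ell}-7\epsilon-\frac7{qj}\Big)\log N+\frac12\,\mathbb E\log\det J(Z).$$
We have $q/(4\ell)\ge c\delta$ and $\epsilon=O(N^{-1/7})$. The last term is at least $-C\delta\log m$ by Lemma 2(d). Choosing first $C_1$ and then $j$ large enough gives
$$\inf_{\|w\|=1}\frac1k\,\mathbb E\log\|J_k\cdots J_1w\|\ge c_1\frac{\log\kappa}{1+\rho}.\tag{B.4}$$
The same holds for all larger $j$, which proves (9). If $|\phi|>\kappa^{-c_1/(1+\rho)}$, then (B.4) implies (8), and Proposition 2 applies.

*Higher dimensions.* For $K>2$, append independent standard normal coordinates. The Hessian bounds of A.1 still hold, and the update acts separately on the two groups of coordinates. The new observations are independent of the bivariate process, so they carry no information about its location. All conclusions carry over. $\blacksquare$

### B.5 Theorem 2

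Lemma 1 gives $\lambda\le\frac12\log\kappa$. We show that also
$$\rho\lambda\le6K+160K^3\log\kappa.\tag{B.5}$$
Adding the two inequalities gives (10), and Proposition 1 then gives invertibility. For $\rho\le18K^3$, (B.5) follows from the first inequality. So assume $\rho>18K^3$.

*A set on which small shifts change the density little.* Define the Hellinger distance $h(a)\geq0$ by
$$h(a)^2=\int\big(\sqrt{p(x+a)}-\sqrt{p(x)}\big)^2\mathrm dx.$$
Then $h^2\le W$ and $h(-a)=h(a)$, and $h(Ka)\le Kh(a)$ by the triangle inequality. Since $1-\exp(-x/2)\ge\frac13\min\{1,x\}$ for $x\ge0$,
$$\mathbb E\min\big\{1,\,(V(Z+a)-V(Z))_+^2\big\}\le9h(a)^2.\tag{B.6}$$

Let $U=\{v:W(v)\le1/\rho\}$, a compact convex neighborhood of zero. As in Auerbach's lemma, choose $a_1,\ldots,a_K\in U$ to maximize $|\det(a_1,\ldots,a_K)|$. By Cramer's rule, every $v\in U$ has coordinates in $[-1,1]$ in this basis. So $U$ and $-U$ lie in the convex hull of the points $\pm Ka_i$. Define
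$$\mathcal S=\{x:\ V(x\pm Ka_i)-V(x)<1\text{ for all }i\text{ and both signs}\}.$$
By (B.6), $\Pr(Z\notin\mathcal S)\le18K^3/\rho<1$. By convexity of $V$,
$$|v'\nabla V(x)|<1\quad\text{and}\quad|V(x\pm v)-V(x)|<1\qquad\text{for all }x\in\mathcal S,\ v\in U.\tag{B.7}$$

*The expected gain in fit is small.* Let $\mathcal I=\mathbb E[\nabla V(Z)\nabla V(Z)';\,Z\in\mathcal S]$. This matrix is positive definite, because $\nabla V(Z)$ has a density and $\mathcal S$ has positive probability. Apply (B.6) to $v$ and $-v$, and use convexity and (B.7). This gives
$$W(v)\ge\tfrac1{18}\,\mathbb E\min\{1,(v'\nabla V(Z))^2\}\ge\tfrac1{18}\,v'\mathcal Iv\qquad\text{for all }v\in U.$$

Let $\mathcal R=\{z:r(z)\in\mathcal S\}$ and $\Delta(z)=V(z)-V(r(z))$. By (2), $v(z)$ minimizes the convex function $v\mapsto v'\nabla V(r(z))+\rho W(v)$. This function vanishes at zero, and for $z\in\mathcal R$ it is positive on the boundary of $U$ by (B.7). Hence $v(z)\in U$ and $0\le\Delta(z)<1$ on $\mathcal R$.

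For $z\in\mathcal R$ and $v=v(z)$, optimality and convexity give
$$\tfrac\rho{18}\,v'\mathcal Iv\le\rho W(v)\le\Delta(z)\le-v'\nabla V(z).$$
By the Cauchy-Schwarz inequality, $\Delta(z)\le(18/\rho)\,\nabla V(z)'\mathcal I^{-1}\nabla V(z)$. Use this when $z\in\mathcal S$, and use $\Delta<1$ otherwise. Then
$$\mathbb E[\Delta(Z);\,Z\in\mathcal R]\le\frac{18K+18K^3}\rho\le\frac{36K^3}\rho.\tag{B.8}$$

*The update rarely compresses volume by much.* For every measurable $F\ge0$, the change of variables $x=r(z)$ gives
$$\mathbb E\big[F(r(Z))\exp(\Delta(Z))\det J(Z);\,Z\in\mathcal R\big]=\mathbb E[F(Z);\,Z\in\mathcal S].\tag{B.9}$$
Take $F=1$. On $\mathcal R$ we have $\exp(\Delta)\le1+(\mathrm e-1)\Delta$, and always $\det J<1$. With (B.8), this yields
$$\mathbb E\big[1-\mathbf 1_{\mathcal R}(Z)\det J(Z)\big]\le\frac{18K^3+36(\mathrm e-1)K^3}\rho\le\frac{80K^3}\rho.$$
By Markov's inequality, the set $\mathcal G=\{z\in\mathcal R:\det J(z)\ge1/2\}$ satisfies
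$$\Pr(Z\notin\mathcal G)\le160K^3/\rho.\tag{B.10}$$

*A common norm.* Let $\Omega=\mathbb E[\nabla^2V(Z);\,Z\in\mathcal S]$, which is positive definite with condition number at most $\kappa$. Put $\|M\|_\Omega=\|\Omega^{1/2}M\Omega^{-1/2}\|$. By Lemma 1, $\|J\|_\Omega\le\kappa$ everywhere.

For $z\in\mathcal G$, (B.7) gives
$$B=\int\nabla^2V(x)\,p(x-v(z))\,\mathrm dx\succeq\Omega/\mathrm e.$$
By (3), it follows that $\|I-J\|_\Omega\le(\mathrm e/\rho)\operatorname{tr}(\Omega^{-1}A)$ on $\mathcal G$. On this set we also have $\exp(\Delta)\det J\ge1/2$. So (B.9) with $F=\operatorname{tr}(\Omega^{-1}\nabla^2V)$ gives
$$\mathbb E[\operatorname{tr}(\Omega^{-1}A);\,Z\in\mathcal G]\le2K.$$
The norm $\|\cdot\|_\Omega$ is submultiplicative, so together with (B.10),
$$\lambda\le\mathbb E\log\|J(Z)\|_\Omega\le\frac{2\mathrm eK}\rho+\frac{160K^3}\rho\log\kappa.$$
This proves (B.5). $\blacksquare$

### B.6 Corollaries 1 and 2

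For Corollary 1, take $\kappa\ge(\rho+1/\rho)^{C_1}$ so large that $\kappa^{-c_1/(1+\rho)}<|\phi|$, and apply Theorem 1.

For Corollary 2, define $\rho$ by $1+\rho=\frac12c_1\log\kappa/\log(1/\phi)$. For large $\kappa$ we have $\rho\ge1$ and $\kappa\ge(\rho+1/\rho)^{C_1}$. Moreover $\kappa^{-c_1/(1+\rho)}=\phi^2<\phi$. Theorem 1 gives a non-invertible model at this penalty, which proves the lower bound. The upper bound follows from Theorem 2. $\blacksquare$
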